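# Approximating the 0/1 Knapsack Problem and its minimization version without knowing the capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Güntzer and Jungnickel gave a greedy algorithm whose solution has relative error at most 1/2 for the 0/1 Knapsack Problem and at most 1 for its minimization version. We show that both bounds can be met without knowing the capacity. Every set of items has one order in which First Fit attains both ratios for all capacities, and neither ratio can be lowered for a single order. We compute this order in pseudo-polynomial time, and an order that loses an additional ε in the ratios in time $n(\log n/\varepsilon)^{O(1)}$. If the best of several First Fit runs may be kept, then $O(\varepsilon^{-1}\log(2/\varepsilon))$ capacity-independent orders reduce both errors to ε, and $\Omega(1/\varepsilon)$ orders can be necessary.

*Keywords:* 0/1 Knapsack Problem; Minimization Knapsack Problem; Unknown capacity; Greedy Algorithms

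## 1. Introduction

We are given items $N=\{1,\dots,n\}$ with positive integer weights $w_i$ and profits $p_i$. For a set $S$ of items we write $w(S)$ and $p(S)$ for its total weight and profit, and we put $W:=w(N)$ and $P:=p(N)$. A *packing* for the integer capacity $c\ge 0$ is a set $S$ with $w(S)\le c$. It can be judged by the profit it collects or by the profit it leaves out. This gives the 0/1 Knapsack Problem (KP) and the Minimization Knapsack Problem (MinKP):

$$\textbf{KP}\qquad \max\{p(S): w(S)\le c\},$$

$$\textbf{MinKP}\qquad \min\{p(N\setminus S): w(S)\le c\}.$$

Equivalently, MinKP asks for a cheapest set whose weight covers the *demand* $d:=W-c$. The cases $p_i=w_i$ are the Subset-Sum Problem (SSP) and its minimization version (MinSSP).

The two versions have the same optimal packings, but a good approximation for one may be poor for the other. Güntzer and Jungnickel [6, Theorem 1] proved that their algorithm MinGreedy is within a factor of two for both, provided that $w_i\le c$ for all $i$. MinGreedy uses the capacity to decide which items to insert, and it compares many candidate solutions.

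We consider a much more restricted procedure. An order of the items is fixed before the capacity is known. *First Fit* then tries each item once, in this order, and packs it for good if it fits.

Our main result is that some order gives both guarantees of MinGreedy for every capacity. In fact, the First Fit packing $G$ in this order satisfies the stronger inequality

$$p(S\setminus G)\le 2\,p(G\setminus S)\qquad\text{for every packing } S,$$

which involves only the items on which the two packings disagree.

## 2. Summary of approximation ratios

We use the convention of [6]. A solution is *ε-approximate* if its value is at least $1-\varepsilon$ times the optimum of a maximization problem, or at most $1+\varepsilon$ times the optimum of a minimization problem. Table 1 lists earlier results and, in italics, those of this paper. A dash means that we quote no bound.

**Table 1.** Approximation ratios with known and unknown capacity

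| Algorithm | Reference | Use of $c$ | KP | MinKP | Complexity |
|---|---|---|---|---|---|
| MinGreedy | [6] | known | $1/2$ | $1$ | $O(n\log n)$ |
| Approximation schemes | [1, 2, 7] | known | $\varepsilon$ | $\varepsilon$ | polynomial |
| Universal order | [4] | one order for all $c$ | $1/2$ | – | $O(n\log n)$ |
| Doubling | [5] | one order for all $c$ | – | $3+\varepsilon$ | polynomial |
| *Balance* | Theorems 1, 3 | one order for all $c$ | $1/2$ | $1$ | $O(nP\log n)$ |
| *Balance, approximate test* | Theorems 1, 3 | one order for all $c$ | $1/2+\varepsilon$ | $1+\varepsilon$ | $n(\log n/\varepsilon)^{O(1)}$ |
| *Best of several runs* | Theorem 4 | $O(\varepsilon^{-1}\log(2/\varepsilon))$ orders for all $c$ | $\varepsilon$ | $\varepsilon$ | polynomial |

For a known capacity, better ratios than those of MinGreedy are available. Greedy methods for MinKP are analysed in [3], and both problems have fully polynomial approximation schemes [1, 7]. The better of the two packings returned by such schemes has both guarantees. Chen, Lian, Mao and Zhang [2] recently reduced the running time for KP to essentially that of one $(\min,+)$-convolution. Our improvement lies in the independence of the capacity.

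The closest earlier work is that of Disser, Klimm, Megow and Stiller [4], who introduced the model used here. They construct an order that is $\frac12$-approximate for KP and show that this ratio is optimal. We borrow their idea of building the order by inserting the items from the lightest to the heaviest. Our insertion rule and its analysis are different.

For MinKP, the best bound we know of comes from the universal schedules of Epstein et al. [5]. In their order, stopping at the first item that does not fit leaves out at most four times the optimal profit, or $4+\varepsilon$ times if the order is to be found in polynomial time. First Fit inherits this bound. We lower the factor for First Fit from four to the optimal value two, and the same order retains the optimal ratio for KP.

The inequality of Section 1 says that $G$ becomes optimal when the profits of its own items are doubled. Thus $G$ is a 2-certified solution in the sense of Makarychev and Makarychev [8], who observed that such solutions approximate both an objective and its complement.

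We do not know whether the exact pair of ratios $(\frac12,1)$ can be reached by one order in polynomial time for arbitrary binary input.

## 3. One order for the KP and MinKP

Number the items so that

$$w_1\le w_2\le\dots\le w_n .$$

The words *smaller* and *larger* always refer to this numbering. We write $i\prec j$ if $i$ is tried before $j$, and $i\preceq j$ if $i\prec j$ or $i=j$.

For $t>0$, call a set $X$ *$t$-lean* if

$$w(X\setminus\{i\})<t\qquad\text{for all } i\in X .$$

Single items, sets of weight less than $t$, and inclusion-minimal sets of weight at least $t$ are all $t$-lean. So is every subset of a $t$-lean set. For an item $h$ and a set $A$ of smaller items, put

$$\mu_h(A):=\max\{p(X): X\subseteq A,\ X \text{ is } w_h\text{-lean}\}.$$

This bounds the profit within $A$ that has to be given up to make room for $h$. The algorithm moves $h$ as far to the front as it can while this loss is at most $2p_h$.

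**Algorithm 1 (Balance).**

```
1  L := empty list;
2  for h := 1 to n do
3      A := the longest final segment of L with μ_h(A) ≤ 2 p_h;
4      insert h into L immediately before A       [at the end if A is empty]
5  od;
6  return L
```

To allow for an approximate test in line 3, we analyse a slightly wider class of orders. Let $\alpha\ge2$. An order is *$\alpha$-balanced* if every item $h$ satisfies

$$\mu_h(\{i<h: h\prec i\})\le \alpha p_h \tag{1}$$

and

$$\mu_h(\{i<h: y\preceq i\})>2p_h\qquad\text{for every } y<h \text{ with } y\prec h. \tag{2}$$

Both conditions concern only the relative order of $1,\dots,h$, which later insertions do not change. Hence Balance returns a 2-balanced order. For the same reason, an $\alpha$-balanced order remains $\alpha$-balanced when item $n$ is deleted.

The following three lemmas refer to a fixed $\alpha$-balanced order. The first limits the profit of an item that is tried after a smaller one.

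**Lemma 1.** *If $y<h$ and $y\prec h$, then $p_h<\frac{\alpha}{2}\lceil w_h/w_y\rceil\,p_y$.*

**Proof.** Fix $y$ and scale weights and profits so that $w_y=1$ and $\alpha p_y=2$. We use induction on $h$. By (2), there is a $w_h$-lean set $C\subseteq\{i<h:y\preceq i\}$ with $p(C)>2p_h$. It suffices to show that $p(C)\le2\lceil w_h\rceil$.

Let $H:=\{i\in C:i\ge y\}$ and $L:=C\setminus H$. The induction hypothesis and $p_y\le1$ give

$$p_i\le\lceil w_i\rceil\le\lfloor w_i\rfloor+1\le2\lfloor w_i\rfloor\qquad\text{for } i\in H. \tag{3}$$

Suppose that $L\neq\emptyset$. By repeatedly removing a minimal subset of weight at least 1, partition $L$ into nonempty 1-lean sets $L_1,\dots,L_k$, of which the first $k-1$ have weight at least 1. Each has profit at most 2, by (1) applied to $y$. Put $m:=\sum_{i\in H}\lfloor w_i\rfloor$. Deleting an item of $L_k$ from the lean set $C$ shows that $m+k-1<w_h$. Therefore

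$$p(C)\le2(m+k)\le2\lceil w_h\rceil .$$

Now suppose that $L=\emptyset$. If $|C|=1$, the claim follows from (3). Otherwise let $i$ be the smallest item of $C$, let $j$ be another one, and put $m:=\sum_{l\in C\setminus\{i\}}\lfloor w_l\rfloor$. Then $m<w_h$, and (3) gives $p_i+p_j\le2\lfloor w_j\rfloor+2$. Hence $p(C)\le2m+2\le2\lceil w_h\rceil$. □

**Lemma 2.** *Let $Y$ consist of items that are smaller than $h$ and precede $h$. If $w(Y)\ge w_h$, then some $Y'\subseteq Y$ satisfies $w(Y')\le w_h$ and $p_h\le\alpha p(Y')$.*

**Proof.** Scale the weights so that $w_h=1$. By Lemma 1, it suffices to find $Y'\subseteq Y$ with

$$w(Y')\le1\qquad\text{and}\qquad\sum_{y\in Y'}\frac1{\lceil1/w_y\rceil}\ge\frac12 .$$

If $Y$ has an item of weight at least $\frac12$, take that item. Otherwise, if it has two items of weight at least $\frac14$, take these two.

In the remaining case, take items in order of nonincreasing weight until their total reaches $\frac34$. The last item weighs less than $\frac14$, so the total stays below 1. Each chosen item contributes more than $w_y/(1+w_y)>\frac23w_y$ to the sum, which therefore exceeds $\frac12$. □

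**Lemma 3.** *Let $Y\ne\emptyset$, and suppose that every item of $Y$ precedes every item of $D$.*

(a) *If $w(D)\le w(Y)$, then $p(D)\le\alpha p(Y)$.*

(b) *If $D$ is nonempty and $w(Y)$-lean, then there are a nonempty set $E\subseteq D$ and a set $Y'\subseteq Y$ with*

$$w(Y')\le w(D\setminus E),\qquad p(D\setminus E)\le\alpha p(Y'),$$

*such that $|E|=1$ or $p(E)\le\alpha p(Y)$.*

**Proof.** Both parts use the following step. Suppose that $p(D)>\alpha p(Y)$ and that no item of $D$ weighs more than $w(Y)$. Then there are $D_1\subseteq D$ and $Y_1\subseteq Y$ with

$$\emptyset\ne D_1\neq D,\qquad w(Y_1)\le w(D_1),\qquad p(D_1)\le\alpha p(Y_1). \tag{4}$$

To see this, let $h$ be the largest item of $D\cup Y$. If $h\in D$, take $D_1:=\{h\}$ and apply Lemma 2. If $h\in Y$, then $w(D)\ge w_h$, since otherwise (1) would give $p(D)\le\alpha p_h$. Take $Y_1:=\{h\}$ and a minimal $D_1\subseteq D$ of weight at least $w_h$, and apply (1). In both cases $D_1\ne D$, because $p(D)>\alpha p(Y)$.

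For (a), consider a counterexample with $|D|$ minimal. By (4), the pair $D\setminus D_1$, $Y\setminus Y_1$ is a smaller counterexample.

For (b), we use induction on $|D|$. If $|D|=1$ or $p(D)\le\alpha p(Y)$, take $E:=D$ and $Y':=\emptyset$. Otherwise $|D|\ge2$, so leanness implies that each item of $D$ weighs less than $w(Y)$. Choose $D_1,Y_1$ as in (4). For $i\in D\setminus D_1$ we have

$$w\big((D\setminus D_1)\setminus\{i\}\big)<w(Y)-w(D_1)\le w(Y\setminus Y_1).$$

Thus the induction hypothesis applies to $D\setminus D_1$ and $Y\setminus Y_1$. Adding $Y_1$ to the resulting set $Y'$ proves (b). □

We can now establish the approximation ratios. No assumption such as $w_i\le c$ is needed.

**Theorem 1.** *Let $\alpha\ge2$. For every capacity $c$, the First Fit packing $G$ in an $\alpha$-balanced order satisfies*

$$p(S\setminus G)\le\alpha\,p(G\setminus S)\qquad\text{for every packing } S. \tag{5}$$

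*It is therefore $(\alpha-1)$-approximate for MinKP and $(1-1/\alpha)$-approximate for KP. In particular, First Fit in the order returned by Balance is 1-approximate for MinKP and $\frac12$-approximate for KP, for every capacity.*

**Proof.** The ratios follow from (5), because

$$p(S)=p(S\cap G)+p(S\setminus G)\le\alpha p(G)$$

and

$$p(N\setminus G)=p(N\setminus(G\cup S))+p(S\setminus G)\le\alpha p(N\setminus S).$$

Define $q_i:=\alpha p_i$ for $i\in G$ and $q_i:=p_i$ otherwise. Then (5) is equivalent to $q(S)\le q(G)$. We prove this for all capacities by induction on $n$, the case $n=0$ being trivial. Put $N':=N\setminus\{n\}$.

*Case 1: $n\in G$.* Since $n$ has maximum weight and was packed, every item preceding it was packed as well. Hence $G\setminus\{n\}$ is the First Fit packing of $N'$ for the capacity $c-w_n$. If $n\in S$, the induction hypothesis applies to $S\setminus\{n\}$.

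Let $n\notin S$. All items of $X:=S\setminus G$ follow $n$. If $w(X)<w_n$, then (1) gives $p(X)\le\alpha p_n$, which implies (5). Otherwise choose a minimal $X'\subseteq X$ of weight at least $w_n$. Replacing $X'$ by $n$ in $S$ gives a packing, and by (1) it does not decrease the $q$-value. The new packing contains $n$, so it has already been dealt with.

*Case 2: $n\notin G$.* Now $G$ is the First Fit packing of $N'$ for the capacity $c$. By induction, $G$ maximizes $q$ among the packings contained in $N'$. We may therefore assume that $n\in S$. Put

$$\Delta:=q(G)-q(S\setminus\{n\}).$$

We have to show that $p_n\le\Delta$. Replacing $n$ in $S$ by other items and using the induction hypothesis gives

$$q(D)\le\Delta\qquad\text{for all } D\subseteq N'\setminus S \text{ with } w(D)\le w_n. \tag{6}$$

Let $F$ be the shortest initial segment of the order with $w(F)>c-w_n$. It is nonempty because $w_n\le c$, and it ends before $n$ because $n$ was rejected. Each of its items is tried while at least $w_n$ units of capacity are free, so $F\subseteq G$. Put

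$$T:=N'\setminus F,\qquad Y:=F\setminus S,\qquad Z:=T\cap S .$$

From $w(F\cap S)+w(Z)\le c-w_n<w(F)$ we get $w(Z)<w(Y)$. In particular, $Y\neq\emptyset$.

If $w(Y)\ge w_n$, then Lemma 2 and (6) give $p_n\le\Delta$. So assume that $w(Y)<w_n$. Lemma 3(a) and (6) then yield

$$p(Z)\le\alpha p(Y)=q(Y)\le\Delta. \tag{7}$$

Let $y$ be the last item of $Y$ in the order. All items of $F$ that follow $y$ belong to $S$.

*Claim A. Let $k=y$, or let $k\in F$ satisfy $y\prec k$ and $p_k\le\Delta$. Then every $w_n$-lean set $C\subseteq T\cup\{k\}$ has $p(C)\le2\Delta$.*

Write $C_1:=C\setminus S$ and $C_2:=C\cap S$. If $C_2=\emptyset$, split $C$ into at most one item and a set of weight less than $w_n$, and apply (6) to both parts.

If $C_2\ne\emptyset$, leanness gives $w(C_1)<w_n$, so $p(C_1)\le\Delta$ by (6). If moreover $C_2\subseteq Z$ or $C_2=\{k\}$, then $p(C_2)\le\Delta$, and we are done. We may thus assume that $k\in C_2$. Then $k\neq y$, the set $C_1$ lies in $T$, and every item of $Y$ precedes every item of $C_2$.

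Suppose first that $w(C_1)+w(Y)\le w_n$. By (7) and (6),

$$p(C\setminus\{k\})\le p(C_1)+p(Z)\le q(C_1\cup Y)\le\Delta .$$

Together with $p_k\le\Delta$, this gives $p(C)\le 2\Delta$.

Suppose instead that $w(C_1)+w(Y)>w_n$. For $i\in C_2$ we then have

$$w(C_2\setminus\{i\})<w_n-w(C_1)<w(Y),$$

so $C_2$ is $w(Y)$-lean. Take $E\subseteq C_2$ and $Y'\subseteq Y$ from Lemma 3(b). As $E\ne\emptyset$, we have $w(C_1\cup Y')\le w(C\setminus E)<w_n$. Hence (6) gives

$$p(C\setminus E)\le q(C_1\cup Y')\le\Delta .$$

Either $E$ is a single item of $Z\cup\{k\}$, or $p(E)\le q(Y)$. By (7) and $p_k\le\Delta$, both alternatives give $p(E)\le\Delta$. This proves Claim A.

Call an item $k\in F$ *exposed* if it follows $y$ and is smaller than all later items of $F$.

*Claim B. Every exposed item $k$ has $p_k\le\Delta$.*

We use induction along the order. If $k<y$, then (1) and (7) give $p_k\le\alpha p_y\le\Delta$.

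If $k>y$, let $k'$ be the last item that precedes $k$ and is smaller than $k$. Then $y\preceq k'$, and no item of $F$ after $k'$ is smaller than $k$. Consequently $k'$ is either $y$ or an earlier exposed item, and

$$\{i<k:k'\preceq i\}\subseteq T\cup\{k'\}.$$

By (2), this set has a $w_k$-lean subset $C$ with $p(C)>2p_k$. Since $C$ is also $w_n$-lean, Claim A applied to $k'$ gives $p_k<\Delta$. This proves Claim B.

Finally, let $f$ be the last item of $F$. It is either $y$ or exposed, and it precedes $n$. By (2), there is a $w_n$-lean set $C\subseteq T\cup\{f\}$ with $p(C)>2p_n$. Claims A and B give $p_n<\Delta$, as required. □

For the SSP, every $w_h$-lean set of smaller items has profit less than $2p_h$. Balance then sorts by nonincreasing weight, so Theorem 1 also contains the bound for Greedy in [6, Theorem 2].

Neither ratio can be lowered, even if the other objective is ignored. This remains true for a deterministic *adaptive rule*, which chooses the next item to try according to which earlier items have fitted. The statement for KP is due to Disser et al. [4], and we include a variant of their example.

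**Theorem 2.** *Let $1<\alpha<2$. For each of KP and MinKP, there is a set of items on which no order and no deterministic adaptive rule is within a factor $\alpha$ of the optimum for all capacities $c\ge\max_i w_i$.*

**Proof.** For MinKP take $p_j:=j$ and $w_j:=2^j$ for $j=1,\dots,n$. Suppose that some rule achieves the factor $\alpha$, and consider the order it follows as long as every item fits. Let $U$ be a proper final segment of this order. For the demand $w(U)$, the rule leaves out exactly $U$. For the demand $w(U)+1$, it leaves out the item immediately before $U$.

Read the order backwards, and let $a_1<a_2<\dots<a_r=n$ be the items that are larger than all items read before them. Put $a_0:=0$. For $k<r$, the final segment $U_k$ after $a_{k+1}$ contains $a_1,\dots,a_k$ and no item larger than $a_k$. Hence the single item $a_k+1$ covers the demands $w(U_k)+1$ and $w(U_k)$. These two demands give

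$$a_{k+1}\le\alpha(a_k+1),\qquad a_1+\dots+a_k\le\alpha(a_k+1). \tag{8}$$

The corresponding capacities are at least $w_n$ whenever $a_k\le n-2$.

Put $\gamma:=\alpha/(\alpha-1)=\sum_{t\ge0}\alpha^{-t}>2$. Choose $s$ with $\sum_{t=0}^{s}\alpha^{-t}\ge2$, then $k>s$ with $(2-\alpha)k>\alpha+(s+1)\gamma$, and finally $n\ge\alpha^k\gamma$.

The first inequality in (8) reads $a_{j+1}+\gamma\le\alpha(a_j+\gamma)$. Inductively, $a_j\le\alpha^j\gamma-\gamma<n-2$ for $j\le k$, so (8) is available up to the index $k$. It also follows that $a_{k-t}\ge\alpha^{-t}a_k-\gamma$ for $t\le s$. The second inequality in (8) now yields

$$2a_k-(s+1)\gamma\le\alpha(a_k+1).$$

Since $a_k\ge k$, this contradicts the choice of $k$.

For KP take $p_j:=m+j$ and $w_j:=2^{m+1}+2^j$ for $j=0,\dots,m$, and let $i$ be the first item tried. If $i\le1$, choose $c:=w_m$. If $i\ge2$, choose $c:=w_{i-1}+w_{i-2}$. In both cases only $i$ is packed, and the optimum is at least $(2-3/m)p_i$. This exceeds $\alpha p_i$ for large $m$. □

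## 4. Computation of the order

Line 3 of Balance is itself a knapsack problem. It can be solved exactly by dynamic programming, or approximately by the usual separation of expensive and cheap items, which goes back to Ibarra and Kim [7]. We count arithmetic operations and comparisons.

**Theorem 3.** *Let $n\ge2$. A 2-balanced order can be computed in time $O(nP\log n)$. For $0<\varepsilon\le1$, a $(2+\varepsilon)$-balanced order can be computed in time $n(\log n/\varepsilon)^{O(1)}$.*

**Proof.** Suppose we have a test that accepts a final segment $A$ only if $\mu_h(A)\le\alpha p_h$, and rejects it only if $\mu_h(A)>2p_h$. The empty segment is accepted. If the whole list is accepted, we put $h$ in front. Otherwise, bisection with $O(\log n)$ tests finds an accepted segment whose extension by one item is rejected. This does not require the test to be monotone. Inserting $h$ before the accepted segment ensures (1) and (2).

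Both of our tests reject at once if an item of $A$ has profit greater than $2p_h$. We assume from now on that there is no such item.

*The exact test.* A nonempty set is $w_h$-lean exactly if it weighs less than $w_h$ after the removal of its smallest item. Process $A$ from the largest item to the smallest. For each $v\le2p_h$, maintain the minimum weight of a set of processed items with profit $v$. Before adding item $i$ to the table, reject if some entry has weight less than $w_h$ and $v+p_i>2p_h$. Accept if this never happens.

If $\mu_h(A)>2p_h$, an inclusion-minimal lean set of profit greater than $2p_h$ triggers a rejection. So the test is correct for $\alpha=2$. It takes time $O(np_h)$, which gives the first bound.

*The approximate test.* Put $\eta:=\varepsilon/12$ and $u:=\eta p_h$. Call an item *cheap* if its profit is at most $u$. Divide the other items of $A$ into the profit classes $\big(u(1+\eta)^j,\,u(1+\eta)^{j+1}\big]$. From each class keep the $\lceil5/\eta\rceil$ smallest items, or all items if there are fewer, and round their profits down to multiples of $\eta u$.

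Run the same dynamic program on these $(1/\eta)^{O(1)}$ items, for rounded profits up to $6p_h$. Form two kinds of candidates:

- a table entry of weight less than $w_h$, together with the item about to be processed;
- a final table entry of weight less than $w_h$, filled with cheap items of $A$ in order of nonincreasing $p_i/w_i$ until the next item would bring the weight to $w_h$ or more.

Reject exactly if some candidate has value greater than $2p_h$, where the rounded profits are used for the table items. Every candidate is $w_h$-lean, so a rejection is correct.

Conversely, let $X\subseteq A$ be an inclusion-minimal $w_h$-lean set with $p(X)>(2+\varepsilon)p_h$. Then $p(X)\le5p_h$, so at most $5/\eta$ of its items are not cheap. Replace these, class by class, with equally many smallest items of the class. This preserves leanness. The replacement and the rounding each lose at most $5\eta p_h$.

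If the resulting set has no cheap item, a candidate of the first kind is at least as good. Otherwise remove one cheap item, which brings the weight below $w_h$ and loses at most $u$. The greedy filling loses at most another $u$. In either case some candidate has value at least $p(X)-12\eta p_h>2p_h$. Thus the test is correct for $\alpha=2+\varepsilon$.

It remains to access $A$ without scanning it. Store each inserted item as a point with four coordinates: its place in the list, its number, its profit, and its rank by $p_i/w_i$. Insertions do not change the relative places of earlier items, and a balanced tree compares two places in time $O(\log n)$. In fixed dimension, dynamic range trees support insertions, as well as counts and sums over axis-parallel boxes, in time $(\log n)^{O(1)}$ per operation [9].

One count detects an item of $A$ with profit above $2p_h$. A bisection over counts finds the $r$th smallest item of a profit class in $A$. A bisection over sums finds the weight and profit of a greedy filling. A test therefore takes time $(\log n/\varepsilon)^{O(1)}$. □

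## 5. Several orders for the KP and MinKP

In [6], the ratios for the SSP are improved by keeping the best of several greedy runs. The same device overcomes the barrier of Theorem 2, with a number of runs that does not depend on $n$. The orders for MinKP below are a shifted version of the doubling construction in [5].

**Theorem 4.** *Let $0<\varepsilon\le1$. Without knowing the capacity, one can compute $O(\varepsilon^{-1}\log(2/\varepsilon))$ orders such that, for every capacity, the best of their First Fit packings is $\varepsilon$-approximate for both KP and MinKP. The running time is polynomial in the input length and $1/\varepsilon$. Some sets of items require $\Omega(1/\varepsilon)$ orders, even for MinSSP.*

**Proof.** Both objectives rank packings in the same way, so it suffices to construct orders for each objective separately. Put $\delta:=\varepsilon/7$ and $T_j:=(1+\delta)^j$ for $j\ge0$. Let $\ell$ be the smallest integer with $(1+\delta)^{\ell-1}\ge1/\delta$. We use at most $3\ell$ orders.

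*Orders for MinKP.* For each $j$ up to the first with $T_j\ge P$, compute a set $B_j$ with $p(B_j)\le(1+\delta)T_j$ that is at least as heavy as every set of profit at most $T_j$. Dynamic programming does this in polynomial time after the profits are rounded down to multiples of $\delta T_j/n$.

For each residue $r$ modulo $\ell$, build an order from the back. First place $B_r$, then the new items of $B_{r+\ell}$, and so on. All remaining items go to the front.

Consider a positive demand with optimum $z$, and let $j$ be minimal with $z\le T_j$. In one of the orders, $B_j\cup B_{j-\ell}\cup\cdots$ is a final segment. This segment covers the demand, so all earlier items are packed. The profit left out is at most

$$\frac{(1+\delta)T_j}{1-\delta}\le\frac{(1+\delta)^2}{1-\delta}\,z\le(1+7\delta)z .$$

*Orders for KP.* For each *level* $j$ with $T_j\le P$, compute a set $S_j$ with $p(S_j)\ge(1-\delta)T_j$ that is at most as heavy as every set of profit at least $T_j$. Here the profits are rounded up to multiples of $\delta T_j/n$. We may assume that the weights $a_j:=w(S_j)$ are nondecreasing, since $S_j$ may be replaced by a lighter $S_{j+1}$.

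Put $b_j:=a_{j-\ell+1}$ for $j\ge\ell-1$, and $b_j:=0$ otherwise. Every set of weight less than $b_j$ has profit less than $\delta T_j$. Let $L_j$ consist of the items of $S_j$ that weigh less than $b_j$, and let $H_j:=S_j\setminus L_j$.

Group the levels by their residue modulo $\ell$ and by whether $a_j\le2b_j$. For a group $j_1<\dots<j_m$, list

$$H_{j_m},\dots,H_{j_1},\ L_{j_1},\dots,L_{j_m},\ N,$$

and keep the first occurrence of each item. This defines one order for the group.

If $c<a_0$, no item fits. Otherwise let $j$ be the largest level with $a_j\le c$. The optimum is then less than $(1+\delta)T_j$. Run First Fit in the order belonging to the group of $j$. For a higher level $i$ of this group, every item of $H_i$ weighs at least $b_i\ge a_{j+1}>c$. Hence all of $H_j$ is packed.

Let $U\subseteq L_j$ be the set of rejected items of $S_j$. We claim that $w(U)<3b_j$ if $U\ne\emptyset$. This is clear if $a_j\le2b_j$. Otherwise the weights $a_i$ more than double from each level of the group to the next, so the lower levels weigh at most $2b_j$ in total. Once $L_j$ has been processed, the packed weight is therefore at most $a_j-w(U)+2b_j$. It also exceeds $c-b_j\ge a_j-b_j$, because an item of $U$ was rejected. This proves the claim.

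Distribute $U$ consecutively into parts of weight less than $b_j$, opening a new part only when necessary. Two consecutive parts together weigh at least $b_j$, so there are at most five parts. Hence $p(U)\le5\delta T_j$. The packed profit is at least $(1-6\delta)T_j$, which is at least $1-7\delta$ times the optimum.

*The lower bound.* Let $m\ge2$ and $\varepsilon<1/(3m)$. Take $m+1$ items whose weights and profits are $2m,2m+1,\dots,3m$. For the demand $d=w_j$, the only $\varepsilon$-approximate solution of MinSSP leaves out exactly the item $j$.

First Fit can return this solution only if the items after $j$ weigh less than $w_j$ in total. Any two items weigh more than $3m$, so $j$ must be one of the last two items of the order. Hence at least $(m+1)/2$ orders are needed. □
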